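\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title[The limits of robustness under symbolic feedback]{The Limits of Robustness for Unstable Linear Plants under Symbolic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input-output dynamical stability asks a single controller to cope with continuous and discrete disturbances whose sizes it does not know. We study when, and at what price, this is possible for a controllable, observable and exponentially unstable linear plant whose loop is closed over a link with $M$ symbols. The noise is unbounded. An adversary may alter any symbols, at a cost equal to the excess of the alterations over a rate $\delta$.

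First, practical input-output dynamical stability is achievable, without a return link, if $\delta<1/2$ and the entropy of the plant is below the Shannon capacity of the $M$-ary symmetric channel with error probability $\delta$. It is not achievable if $\delta\ge1/2$ or if the entropy exceeds this capacity. Second, on a fault-free link whose rate exceeds the minimum for the decay factor $\beta$, a gain of order $s(1+|\log s|)^a$ is achievable if and only if $a>\log(\lambda/\beta)/\log M$, where $\lambda$ is the spectral radius of the plant. Third, the gains for the two kinds of disturbances obey a Young inequality. This inequality is also sufficient, up to a logarithmic factor, when the sender sees the received symbols and the alphabet is large enough.
\end{abstract}
\maketitle

\section{Introduction}

A robust system degrades gracefully when the assumptions behind its design fail. In a cyber-physical system (CPS) they can fail in two ways: the physical part is hit by noise, and the cyber part suffers faults. Rungger and Tabuada~\cite{RT} treat both with one inequality, \emph{(practical) input-output dynamical stability} (pIODS). It bounds the deviation from the nominal behavior by a fading maximum of past disturbances, on which no a priori bound is imposed.

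The design method of~\cite{RT} rests on contraction. Either the plant is contractive, or a low-level loop that is not exposed to the faults makes it so. The result is a separation of concerns, in which the low-level loop handles the noise and a symbolic controller handles the faults. This leaves open what can be achieved when the plant is unstable and all feedback has to pass through symbols.

In this paper we address this question for controllable and observable linear plants with spectral radius $\lambda>1$. The sensor sends one of $M$ symbols per step, and any symbol may be altered without notice. Faults are charged by their excess over a rate $\delta$. Neither end of the link knows the size of the noise or the length of the fault bursts.

The main obstacle is that the two ends cannot agree on these unknowns. A burst defeats any code of fixed length, including the code that would be used to ask for a longer one. Likewise, noise drowns any fixed signal that the actuator sends back through the plant. We overcome this with codes that have, at no loss of rate, an alarm message that cannot be suppressed for long. We combine them with a return signal that can be misread only when the controller is tuned to a smaller disturbance than the actual one.

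In summary, our contributions are the following.
\begin{enumerate}
\item We find the threshold for robustness (Theorem~\ref{t:cap}). If $\delta<1/2$ and the entropy of the plant is below the capacity of the $M$-ary symmetric channel, then pIODS is achievable with any positive offset and without a return link. If $\delta\ge1/2$ or the entropy is above the capacity, even boundedness is impossible.
\item We find the optimal gain on a fault-free link (Theorem~\ref{t:gain}). At every data rate above the classical minimum, the gain is linear up to a power of the logarithm, and we determine exactly which powers are achievable.
\item We show that the concerns cannot be separated (Theorem~\ref{t:young}). The two gains are tied by a Young inequality, so that a nearly linear gain for the noise forces a doubly exponential gain for the faults. With a return link and a large enough alphabet, the inequality is sufficient up to a logarithmic factor.
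\end{enumerate}
We do not decide the case in which entropy and capacity are equal, nor whether the offset in Theorem~\ref{t:cap} can be zero. We place no limit on the memory or the computations of the controllers.

\subsection{Related work}

The minimum data rate of an error-free link is classical~\cite{NE,TM}. For noise of unknown size, input-to-state stability over such a link was obtained by Liberzon and Ne\v{s}i\'c~\cite{LN}, near the minimum rate by Sharon and Liberzon~\cite{SL}, and recently with a different design by Zamani and Yang~\cite{ZY}. The gains in these works are nonlinear, and Martins~\cite{Mar} proved that a linear gain is impossible. To our knowledge, the optimal growth of the gain was not known.

For links with errors and noise with a \emph{known} bound, Matveev and Savkin~\cite{MS} identified the zero-error feedback capacity as the relevant quantity. They, and Sahai and Mitter~\cite{SM}, use the plant as a return path, an idea that we adopt. Closest to Theorem~\ref{t:cap} is the work of Saberi, Farokhi and Nair~\cite{SFN1,SFN2}. For errors generated by a \emph{known} finite automaton, they show that this capacity is either zero or $\log M$ minus the entropy of the automaton. Our converse uses the same counting argument. Known window constraints on an adversary are also studied in~\cite{DJLSZ}. The codes in these works are built for the given constraint, whereas pIODS requires one controller for all burst lengths and all noise levels. Denial-of-service models~\cite{DPT} use budgets similar to ours, but there packets are blocked rather than forged.

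We borrow several other tools. Our fault cost is the leaky bucket of~\cite{Cruz}. The code in Lemma~\ref{l:code} weighs messages as in~\cite{Hor,Ber} and steers the received symbols in the spirit of~\cite{Bla}. The quantizer in Lemma~\ref{l:quant} combines zooming~\cite{BL} with a self-delimiting code for the exponent~\cite{Eli}. Section~\ref{s:young} uses a streaming version of the rubber method of~\cite{ADL}.

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, $[a;b]$ for an interval of integers, and $a^+=\max\{a,0\}$. The symbol $|\cdot|$ denotes the $\infty$-norm, $\|\cdot\|$ the induced norm and $\B$ the closed unit ball. Logarithms are natural. The class $\K$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero. We write $f\lesssim g$ if $f\le cg$ with a constant $c$ that may depend on the plant and the design, but not on time or on the disturbances.

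Throughout, $A\in\R^{n\times n}$ has eigenvalues $\lambda_1,\dots,\lambda_n$ and spectral radius $\lambda>1$. For $\beta\in(0,1]$ we set
\[
h_\beta:=\sum_{i=1}^n\log\max\{1,|\lambda_i|/\beta\},
\]
and we call $h:=h_1$ the \emph{entropy}. By the Jordan form, $\|A^T\|$ is of exact order $(1+T)^e\lambda^T$ for some $e\in\N$. In particular, $\sum_{l\le T}\|A^l\|\lesssim\|A^T\|$. The following facts are standard.

\begin{lemma}\label{l:cover}
(a) Let $r>h_\beta$ and $\eta>0$. For all large $T$, the set $A^T\B$ is covered by at most $e^{rT}$ balls of radius $\eta\beta^T$.

(b) For every $X>0$ there is $c>0$ such that, for all $T$, the set $A^T\B$ contains at least $ce^{hT}$ points at mutual distances greater than $X$.
\end{lemma}
\begin{proof}
In real Jordan coordinates, $(A/\beta)^T\B$ lies in a box with sides $O((|\lambda_i|/\beta+\varepsilon)^T)$ for any $\varepsilon>0$. This gives (a). On the invariant subspace belonging to the eigenvalues outside the unit circle, $A^T$ multiplies volume by $e^{hT}$. A maximal separated subset of $A^T\B$ within this subspace gives (b).
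\end{proof}

\section{Robustness under Symbolic Feedback}

We consider the plant
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,
\]
with $(A,B)$ controllable and $(A,C)$ observable. The sequences $w$ and $v$ are arbitrary, and $w_0$ plays the role of an unknown initial state. The \emph{continuous input cost} is $d_t:=\max\{|w_t|,|v_t|\}$.

\begin{definition}
Let $M\ge2$ and $Q:=[0;M-1]$. A \emph{controller} consists of two deterministic, possibly time-varying laws. The \emph{coder} computes $q_t\in Q$ from $y_0,\dots,y_t$. The \emph{actuator} receives an arbitrary symbol $\tilde q_t\in Q$ and computes $u_t$ from $\tilde q_0,\dots,\tilde q_t$. In a controller \emph{with echo}, the coder may also use $\tilde q_0,\dots,\tilde q_{t-1}$.
\end{definition}

A \emph{behavior} is a choice of $(w,v,\tilde q)$. We set $f_t:=1$ and speak of a \emph{fault} if $\tilde q_t\ne q_t$, and we set $f_t:=0$ otherwise. For a fixed $\delta\in(0,1)$, the \emph{discrete input cost} is
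\begin{equation}\label{e:b}
b_t:=\max_{s\in[0;t]}\big(f_s+\dots+f_t-\delta(t-s)\big).
\end{equation}
Equivalently, $b_t=(b_{t-1}-\delta)^++f_t$ with $b_{-1}=0$. An interval of length $L$ that ends at time $t$ contains at most $\delta L+b_t$ faults.

\begin{definition}
Let $\gamma_c,\gamma_d\in\K$, $\beta\in(0,1]$ and $\rho\ge0$. A controller \emph{achieves} $(\gamma_c,\gamma_d,\beta,\rho)$ if every behavior satisfies, for all $t\in\N$,
\begin{equation}\label{e:iods}
|x_t|\le E_t+\rho,\qquad E_t:=\max_{i\in[0;t]}\beta^{t-i}\max\{\gamma_c(d_i),\gamma_d(b_i)\}.
\end{equation}
It achieves $(\gamma_c,\beta,\rho)$ \emph{without faults} if \eqref{e:iods} holds whenever $\tilde q=q$.
\end{definition}

For $\beta<1$ and $\gamma_c=\gamma_d$, this is the pIODS inequality of~\cite{RT} with output cost $|x|$, input cost $\max\{d,b\}$ and decay $\mu(c,t)=\beta^tc$. For $\beta=1$, it only says that bounded costs keep the state bounded, which follows from pIODS with any decay. Our impossibility results therefore include $\beta=1$.

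Let $\bar x_t:=\sum_{i<t}A^{t-1-i}w_i$ and $\bar y_t:=C\bar x_t+v_t$ be the state and the output of the uncontrolled plant. Two behaviors are \emph{confusable at $t$} if they have the same $\tilde q_0,\dots,\tilde q_{t-1}$. We mark the second one with primes.

\begin{lemma}\label{l:conf}
(a) If \eqref{e:iods} holds for two behaviors that are confusable at $t$, then
\[
|\bar x_t-\bar x_t'|\le E_t+E_t'+2\rho .
\]
(b) Let $\gamma_c(s)\ge s$ for all $s$. Suppose that $q_t$ is generated from $\bar y_0,\dots,\bar y_t$ and the echo so that $|\bar x_t-\bar x_t'|\lesssim E_t+E'_t$ for all behaviors confusable at $t$. Then a controller with echo achieves $(c\gamma_c,c\gamma_d,\beta,0)$ for some $c>0$. The same holds when hypothesis and conclusion are restricted to fault-free behaviors, and then no echo is needed.
\end{lemma}
\begin{proof}
The difference $x_t-\bar x_t$ depends only on $u_0,\dots,u_{t-1}$. This gives (a). It also shows that a coder that knows the past inputs can compute $\bar y$.

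For (b), let $c_0$ be the constant in the hypothesis. Define each coordinate of $\hat x_t$ as the supremum of that coordinate of $\bar x_t$ minus $c_0E_t$, taken over all behaviors with the received word $\tilde q_0,\dots,\tilde q_{t-1}$. This is McShane's extension formula, and the hypothesis gives $|\hat x_t-\bar x_t|\le c_0E_t$. Choose $K$ with $A+BK$ nilpotent, and let $u_t:=K(x_t-\bar x_t+\hat x_t)$, which the actuator can compute. Then
\[
x_{t+1}=(A+BK)x_t+BK(\hat x_t-\bar x_t)+w_t .
\]
Hence $|x_t|$ is bounded by a multiple of the largest of the preceding $n$ values $E_i$, and each of them is at most $\beta^{-n}E_t$.
\end{proof}

\section{Existence of Robust Controllers}

The first question is the most basic one.
\begin{center}
\emph{For which plants and links does a robust controller exist?}
\end{center}
The answer involves the Shannon capacity of the $M$-ary symmetric channel,
\[
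\capa(\delta):=\log M+(1-\delta)\log(1-\delta)+\delta\log\frac{\delta}{M-1}.
\]

\begin{theorem}\label{t:cap}
(a) Let $\delta<1/2$ and $h<\capa(\delta)$. For all $\beta\in(0,1)$ and $\rho>0$ there are $\gamma\in\K$ and a controller without echo that achieves $(\gamma,\gamma,\beta,\rho)$.

(b) Let $\delta\ge1/2$ or $h>\capa(\delta)$. Then no controller, with or without echo, achieves any $(\gamma_c,\gamma_d,\beta,\rho)$.
\end{theorem}

\subsection{Necessity}

We set $\theta:=1/2-\delta$. The next lemma is used again in Section~\ref{s:young}.

\begin{lemma}\label{l:mimic}
If a controller, possibly with echo, achieves $(\gamma_c,\gamma_d,\beta,\rho)$, then
\[
s\|A^{t-1}\|\le\beta^t\gamma_c(s)+2\gamma_d(1+\theta^+t)+2\rho\qquad\text{for all }s\ge0,\ t\ge1 .
\]
\end{lemma}
\begin{proof}
In the first behavior the only noise is $w_0$, with $|w_0|=s$ and $|A^{t-1}w_0|=s\|A^{t-1}\|$. The second behavior has no noise. In both, deliver the symbol of the first coder at even times and the symbol of the second coder at odd times. Each behavior has faults at times of one parity only, so $b_i\le1+\theta^+t$ for $i\le t$. Now apply Lemma~\ref{l:conf}(a).
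\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cap}(b)]
If $\delta\ge1/2$, Lemma~\ref{l:mimic} bounds $\|A^t\|$ uniformly, which contradicts $\lambda>1$.

For the other case, fix $L$ and let $T$ be a multiple of $L$. Consider the behaviors whose only noise is $w_0\in\B$ and in which the offset $\tilde q_t-q_t\bmod M$ is nonzero exactly $\lfloor\delta L\rfloor$ times in each successive segment of $L$ steps. They satisfy $b_t\le2L+1$, so $2(E_T+\rho)\le X$ with $X$ independent of $T$. By Lemma~\ref{l:cover}(b), we can restrict $w_0$ to at least $ce^{h(T-1)}$ values whose images under $A^{T-1}$ are more than $X$ apart. By Lemma~\ref{l:conf}(a), the received word of length $T$ then determines $w_0$. Hence it determines the word that was sent, and so the offsets. It follows that
\[
ce^{h(T-1)}\left[\binom{L}{\lfloor\delta L\rfloor}(M-1)^{\lfloor\delta L\rfloor}\right]^{T/L}\le M^T .
\]
Letting $T\to\infty$ and then $L\to\infty$ gives $h\le\capa(\delta)$.
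\end{proof}

\subsection{Frames and codes with an alarm}

For the rest of this section, let $\delta<1/2$ and fix $r$ with $h<r<\capa(\delta)$. We divide time into \emph{frames} of length $N:=m+3n+1$, where $m$ is chosen below. We write $\xi_k:=x_{kN}$ and $F:=A^N$, and we fix an input $u^*$ with $Bu^*\ne0$. Frame $k$ has five phases.
\begin{enumerate}
\item For $n$ steps the input is zero. By observability, the coder obtains an estimate $\hat\xi_k$ of $\xi_k$.
\item For $m$ steps the input is zero, and the coder sends a \emph{payload} in $Q^m$. The symbols of the other phases are ignored.
\item The actuator applies one pulse $\pi_ku^*$ with $\pi_k\in\R$.
\item For $n$ steps the input is zero. The coder estimates the state just after the pulse and subtracts $A^{n+m+1}\hat\xi_k$. This yields an estimate $\hat\pi_k$ of $\pi_k$.
\item In $n$ steps the actuator cancels the effect of the pulse and adds a vector $U_k$ of its choice to the state. This is possible by controllability.
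\end{enumerate}
All these operations are linear. Let $D_k$ be the largest $d_t$ in frame $k$. There is a constant $c>0$ such that
\begin{equation}\label{e:frame}
\xi_{k+1}=F\xi_k+U_k+\omega_k,\qquad |\omega_k|,\ |\hat\xi_k-\xi_k|,\ |\hat\pi_k-\pi_k|\le cD_k,
\end{equation}
and such that, for every time $t$ in frame $k$,
\begin{equation}\label{e:intra}
|x_t|\le c\,(|\xi_k|+|\pi_k|+|U_k|+D_k).
\end{equation}

A \emph{code of level $j$} occupies a \emph{block} of $j$ frames and has $\lfloor e^{rjN}\rfloor$ messages. It prescribes each payload as a function of the message and of the payloads received earlier in the block. From all received payloads it outputs either a message or \emph{alarm}. The following lemma is proved in the Appendix.

\begin{lemma}\label{l:code}
There are $m$ and $\varepsilon>0$ such that, for all large $j$, some code of level $j$ has the following properties.
\begin{enumerate}
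\item[(i)] If a message is sent and $b_t\le\sqrt j$ throughout the block, then the output is that message.
\item[(ii)] If all payloads that are sent are zero and the output is not alarm, then the block contains at least $(\delta+\varepsilon)jN$ faults.
\end{enumerate}
\end{lemma}

Property (ii) assumes no bound on $b_t$. A burst can suppress the alarm in one block, but doing so in every block drives the discrete cost to infinity.

\subsection{The controller}

Let $\Gamma:=\max\{2,\|F\|\}$, so that $\|F^i\|$ and $\sum_{l<i}\|F^l\|$ are at most $\Gamma^i$. Choose an integer $j_0\ge1/\varepsilon$ so large that the following hold for all $j\ge j_0$:
\begin{itemize}
\item the code of Lemma~\ref{l:code} exists, and $\varepsilon jN>\sqrt j$;
\item $F^j(\Gamma^{2j}\B)$ is covered by balls of radius $\Gamma^{2j-2}/2$ that are indexed by the messages (Lemma~\ref{l:cover}(a));
\item $2j\Gamma^j+j\le\Gamma^{2j-2}/2$ and $\Gamma^j(\Gamma^{2j}+2j)+j\le\Gamma^{4j}$.
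\end{itemize}

\textbf{The actuator.} Its state at the start of a frame consists of a level $j\ge j_0$ and the fewer than $j$ payloads received so far in the current block. It starts with an empty block of level $j_0$. It uses $U_k=0$ except in the last frame of a block, where it decodes.
\begin{itemize}
\item On alarm, it uses $U_k=0$, and the next level is $2j$.
\item On a message, it takes $-U_k$ to be the center of the corresponding ball, and the next level is $\max\{j-1,j_0\}$.
\end{itemize}
Each level has finitely many states. List all states by increasing level and assign increasing real numbers to them, with a gap of $2j+3$ after each state of level $j$. The pulse $\pi_k$ is the number of the state for frame $k+1$.

\textbf{The coder.} In frame $k\ge1$ it \emph{believes} that the actuator is in a state whose number is nearest to $\hat\pi_{k-1}$. In frame $0$ it knows the state. The belief specifies a level $j$, the first frame $k_0$ of the block, and the received payloads. The coder sends the zero payload if
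\[
k_0<0,\qquad |\hat\xi_{k_0}|>\Gamma^{2j}\qquad\text{or}\qquad|\hat\xi_k|>\Gamma^{4j}.
\]
Otherwise it follows the code of level $j$, and the message is the first index of a ball that contains $F^j\hat\xi_{k_0}$.

Let $I_k$ be the maximum of $cD_k$ and of the values $b_t^2$ in frame $k$. The number of a state of level $j$ is more than $2j$ away from all other numbers. The true and the believed number are at most $2I_{k-1}$ apart. Therefore,
\begin{equation}\label{e:belief}
\text{if the belief in frame $k$ is wrong, both levels are less than }I_{k-1}.
\end{equation}

\subsection{Recovery and robustness}

Let $Z_k$ be the maximum of $|\xi_k|$ and the true level in frame $k$. The level at most doubles from one frame to the next, and it determines a bound on $|U_k|$. Hence $Z_{k+1}$ is bounded in terms of bounds on $Z_k$ and $I_k$. For an integer $J\ge j_0$, we call frame $k$ \emph{$J$-calm} if its true level is at most $J$ and $|\hat\xi_k|\le\Gamma^{4J}$.

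\begin{lemma}\label{l:return}
For all $J\ge j_0$ and $S>0$ there is an integer $T(J,S)\ge1$ with the following property. If $Z_k\le S$, and $I_i\le J$ for all $i\in[k;k+T(J,S)]$, then one of these frames is $J$-calm.
\end{lemma}
\begin{proof}
Consider a run of frames, starting at $k$, in which $I_i\le J$ and no frame is $J$-calm. We show that its length is bounded, where ``bounded'' means in terms of $J$ and $S$. After at most $S$ frames a new block begins, and from then on \eqref{e:belief} applies with $I_{i-1}\le J$.

\emph{Step 1: the level comes to exceed $J$.} While the true level is at most $J$, so is the believed one, by \eqref{e:belief}. Since no frame is calm, the coder sends only zero payloads. Among the consecutive blocks completed in this stretch, let those that end in a message have $L_1$ frames in total, and those that end in alarm $L_2$ frames.

An alarm at level $j$ raises the square of the level by $3j^2\ge3j_0j$. A message lowers it by at most $2j$. The square never exceeds $4J^2$, so
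\[
3j_0L_2\le2L_1+4J^2 .
\]
By Lemma~\ref{l:code}(ii) and \eqref{e:b}, we have $(\delta+\varepsilon)NL_1\le\delta N(L_1+L_2)+\sqrt J$. With $j_0\ge1/\varepsilon$ this gives
\[
\varepsilon L_1\le L_2+\sqrt J\le\tfrac23\varepsilon L_1+\tfrac43\varepsilon J^2+\sqrt J .
\]
Thus $L_1$ and $L_2$ are bounded. After a bounded time, a block of level greater than $J$ begins, and $Z$ is then at most some bounded $S'$.

\emph{Step 2: the state is captured.} In a block of level $j>J$ the belief is always correct, $b_t\le\sqrt j$, and the errors in \eqref{e:frame} are at most $J$. If the block begins with $|\hat\xi|>\Gamma^{2j}$, then all payloads sent are zero. The output is alarm, by Lemma~\ref{l:code}(ii) and $\varepsilon jN>\sqrt j$. When a sequence of such blocks has led to level $j$, fewer than $j$ frames have passed since Step 1, all with $U=0$. At that moment $|\hat\xi|\le\Gamma^j(S'+J)+J$. This is at most $\Gamma^{2j}$ once $j$ exceeds a bounded value. Hence, after a bounded time, a block of bounded level $j>J$ begins with $|\hat\xi|\le\Gamma^{2j}$.

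\emph{Step 3: the level descends.} Throughout such a block,
\[
|\hat\xi|\le\Gamma^j(\Gamma^{2j}+2j)+j\le\Gamma^{4j}.
\]
So the coder follows the code, and the message is decoded correctly by Lemma~\ref{l:code}(i). The next block has level $j-1$ and begins with
\[
|\hat\xi|\le\Gamma^{2j-2}/2+2j\Gamma^j+j\le\Gamma^{2(j-1)}.
\]
Repeating this step, we reach a $J$-calm frame at level $J$ after a bounded time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cap}(a)]
Suppose that $I_i\le J$ on an interval of frames that begins with a $J$-calm frame. At each calm frame $Z\le\Gamma^{4J}+J$. By Lemma~\ref{l:return}, applied to the following frame, the time since the last calm frame is bounded in terms of $J$. Hence $Z\le G_J$ on the whole interval, with a constant $G_J$. We may take $G_J$ increasing and unbounded in $J$. Let $T_J:=T(J,G_{J+1})$. Frame $0$ is $J$-calm if $I_0\le J$, so we obtain two facts.
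\begin{enumerate}
\item[(A)] If $I_i\le J$ on $[0;k]$, then $Z_k\le G_J$.
\item[(B)] If $k\ge T_J$, $Z_{k-T_J}\le G_{J+1}$ and $I_i\le J$ on $[k-T_J;k]$, then $Z_k\le G_J$.
\end{enumerate}

Now let $G_J<Z_k\le G_{J+1}$ with $J\ge j_0$. Either $I_i>J$ for some frame $i\in[k-T_J;k]$, or, by (A) and (B), $k>T_J$ and $Z_{k-T_J}>G_{J+1}$. In the second case we repeat the argument at frame $k-T_J$ with $J+1$. The process stops because the frame index decreases. We obtain $J'\ge J$ and a frame $i\le k$ with
\begin{equation}\label{e:witness}
I_i>J',\qquad k-i\le T_{j_0}+\dots+T_{J'},\qquad Z_k\le G_{J'+1}.
\end{equation}

Fix a time $t$ in frame $k$. By \eqref{e:intra}, $|x_t|\le\Xi(Z_k)+cD_k$ for a nondecreasing function $\Xi$. We may assume that there are no noise and no faults from time $t$ on, since this leaves $x_t$ unchanged and does not increase $E_t$. Then $I_i>J'$ implies $\max\{d_{t'},b_{t'}\}>\min\{J'/c,\sqrt{J'}\}$ at some time $t'\le t$ of frame $i$. Choose $\gamma\in\K$ with $\gamma(s)\ge2c\beta^{-N}s$ for all $s$ and
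\[
\gamma\big(\min\{J/c,\sqrt J\}\big)\ge2\beta^{-N(1+T_{j_0}+\dots+T_J)}\,\Xi(G_{J+1})\qquad\text{for all }J\ge j_0 .
\]
This is possible because the arguments on the left are positive and tend to infinity. With $\gamma_c=\gamma_d=\gamma$ we have $cD_k\le E_t/2$. By \eqref{e:witness}, we also have $\Xi(Z_k)\le E_t/2$ unless $Z_k\le G_{j_0}$. Thus \eqref{e:iods} holds with the offset $\Xi(G_{j_0})$.

Finally, feed the coder with $y/\alpha$ and multiply the inputs by $\alpha>0$. By linearity, this multiplies the offset by $\alpha$ and replaces the gain by $\alpha\max\{\gamma(s/\alpha),\gamma(s)\}$. So every positive offset is achievable.
\end{proof}

\section{The Optimal Continuous Gain}

Theorem~\ref{t:cap} says nothing about the size of the gains. We first study them without faults, where a linear gain is already impossible~\cite{Mar}.
\begin{center}
\emph{How close to linear can the gain be with $M$ symbols?}
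\end{center}
For $a\ge0$ let $\psi_a(s):=s(1+a+|\log s|)^a$, with $\psi_a(0):=0$. Then $\psi_a\in\K$, $\psi_a(s)\ge s$, and $\psi_a(cs)\lesssim\psi_a(s)$ for every fixed $c$. We assume $\log M>h_\beta$, the classical rate condition for the decay factor $\beta$~\cite{NE}.

\begin{theorem}\label{t:gain}
Let $\beta\in(0,1]$, $\log M>h_\beta$, $a\ge0$ and $\rho\ge0$. There are $c>0$ and a controller that achieves $(c\psi_a,\beta,\rho)$ without faults if and only if
\[
a>\frac{\log(\lambda/\beta)}{\log M}.
\]
\end{theorem}

All modes with $|\lambda_i|>\beta$ enter the rate condition, but only the fastest one enters the exponent. The proof uses the following quantizer, which is constructed in the Appendix.

\begin{lemma}\label{l:quant}
Let $r>h_\beta$ and $a>\log(\lambda/\beta)/r$. For all large $N$ there are letters $\sigma_0,\sigma_1,\dots$ from an alphabet of size $\lfloor e^{rN}\rfloor$, with $\sigma_k$ a function of $\bar y_0,\dots,\bar y_{kN-1}$, such that the following holds. If two behaviors have the same $\sigma_0,\dots,\sigma_{k-1}$, and $t=kN+T$ with $T\ge0$, then
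\[
|\bar x_t-\bar x'_t|\lesssim\|A^T\|\max_{i\in[0;t]}\beta^{(kN-i)^+}\psi_a(\max\{d_i,d_i'\}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:gain}]
\emph{Sufficiency.} Apply Lemma~\ref{l:quant} with $r=\log M$, and send $\sigma_k$ during the steps $[kN;(k+1)N-1]$. Fault-free behaviors that are confusable at $t$ share $\sigma_0,\dots,\sigma_{k-1}$ for $k=\lfloor t/N\rfloor$. Then $T<N$, and Lemma~\ref{l:conf}(b) applies with $\gamma_c=\psi_a$.

\emph{Necessity.} Suppose that $M^a\le\lambda/\beta$ and that $\gamma_c=c\psi_a$ is achieved. Let $\mathcal J_\tau$ be the set of integers in $[M^\tau,\frac32M^\tau)$. These sets are disjoint, and $\mathcal J_\tau$ has at least $M^\tau/2$ elements. There is a constant $c_1>0$ such that
\begin{equation}\label{e:kick}
\beta^\tau\gamma_c(2^j)\le c_12^j\lambda^\tau\qquad\text{for }j\in\mathcal J_\tau .
\end{equation}
Let $\varphi$ be a complex left eigenvector of $A$ for an eigenvalue of modulus $\lambda$, scaled so that $|\varphi x|\le|x|$. Choose a real unit vector $\zeta$ with $\varphi\zeta\ne0$, and an integer $\tau_0\ge1$ with $|\varphi\zeta|\lambda^{\tau_0-1}\ge8c_1$.

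Let $L$ be large and $T:=L+2\tau_0$. For each integer $\tau\in[L/4,L/3]$, each $i\in\mathcal J_\tau$ and each $j\in\mathcal J_{L-\tau}$, consider the fault-free behavior whose only noise consists of the two kicks
\[
w_0=2^i\zeta,\qquad w_{\tau+\tau_0}=2^j\zeta .
\]
There are at least $(L/12-1)M^L/4$ such behaviors, which is more than $M^T$ for large $L$. So two of them, $(\tau,i,j)$ and $(\tau',i',j')$, are confusable at $T$.

Suppose that $j=j'$. Then $\tau=\tau'$ and, say, $i>i'$. Removing the second kicks does not change the first $\tau+\tau_0$ symbols. For the resulting behaviors, at time $\tau+\tau_0$,
\[
|\bar x-\bar x'|\ge|\varphi\zeta|\lambda^{\tau+\tau_0-1}2^{i-1}\ge4c_12^i\lambda^\tau ,
\]
whereas $E+E'\le2c_12^i\lambda^\tau$ by \eqref{e:kick}. This contradicts Lemma~\ref{l:conf}(a) for large $L$.

Suppose instead that $j>j'$. Then $L-\tau\ge L-\tau'$. At time $T$, the second kicks contribute to $\varphi(\bar x-\bar x')$ a term of modulus at least
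\[
|\varphi\zeta|\lambda^{L-\tau+\tau_0-1}(2^j-2^{j'})\ge4c_12^j\lambda^{L-\tau}.
\]
By \eqref{e:kick}, they contribute at most $2c_12^j\lambda^{L-\tau}$ to $E+E'$. The contributions of the first kicks to both quantities are $o(2^j)$ as $L\to\infty$, because $i,i'\le\frac32M^{L/3}$ and $j\ge M^{2L/3}$. This again contradicts Lemma~\ref{l:conf}(a).
\end{proof}

\section{Continuous versus Discrete Robustness}\label{s:young}

A large kick calls for a quick and strong reaction, but a burst of faults can forge the report of such a kick. This leads to our last question.
\begin{center}
\emph{Which pairs of gains can be achieved together?}
\end{center}

\begin{theorem}\label{t:young}
Let $\delta<1/2$, $\theta=1/2-\delta$, $\beta\in(0,1]$ and $\gamma_c,\gamma_d\in\K$.

(a) If a controller, with or without echo, achieves $(\gamma_c,\gamma_d,\beta,\rho)$, then
\begin{equation}\label{e:nec}
s\|A^T\|\le c\,\big(\beta^T\gamma_c(s)+\gamma_d(\theta T)+\rho\big)\qquad\text{for all }s\ge0,\ T\in\N,
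\end{equation}
where $c$ depends only on $A$, $\beta$ and $\delta$.

(b) Let $r_0:=(1-2\delta)\log(M-1)>h_\beta$ and $a>\log(\lambda/\beta)/r_0$. If
\begin{equation}\label{e:suf}
\psi_a(s)\|A^T\|\le\beta^T\gamma_c(s)+\gamma_d(\theta T)\qquad\text{for all }s\ge0,\ T\in\N,
\end{equation}
then a controller with echo achieves $(c\gamma_c,c\gamma_d,\beta,0)$ for some $c>0$.
\end{theorem}

For $\beta=1$, condition \eqref{e:nec} bounds a product by a function of one factor plus a function of the other, as in Young's inequality. It does not involve $M$, so no increase of the data rate removes it.

\begin{proof}
(a) Let $t_0:=\lceil1/\theta\rceil$. For $T>t_0$, apply Lemma~\ref{l:mimic} with $t=T-t_0$, and use $1+\theta t\le\theta T$ and $\|A^T\|\le\|A\|^{t_0+1}\|A^{t-1}\|$. For $T\le t_0$ it suffices to know that $s\le\beta\gamma_c(s)+2\rho$. This is Lemma~\ref{l:conf}(a) at $t=1$ for two fault-free behaviors, one with $|w_0|=s$ as its only noise and one without noise.

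(b) Choose $r<r_0$ for which Lemma~\ref{l:quant} applies, and $N$ so large that $e^{rN}\le(M-1)^{\lfloor2\theta N\rfloor}$. Let $H(t):=\lfloor2\theta t\rfloor$. Write $\sigma_k$ in the positions $H(kN)+1,\dots,H((k+1)N)$ of a stream of digits from $[1;M-1]$. At step $t$ the coder knows the first $H(t+1)$ digits.

The received symbols operate a stack, which is initially empty. The symbol $0$ removes the top entry, if there is one. Any other symbol received at step $t$ is pushed if the height is below $H(t+1)$, and is ignored otherwise. The coder knows the stack through the echo, and it acts as follows.
\begin{itemize}
\item If the stack is not a prefix of the stream, it sends $0$.
\item If the stack is a prefix of height below $H(t+1)$, it sends the next digit.
\item Otherwise it sends $1$.
\end{itemize}
Before step $t$, let $\ell_t$ be the length of the longest common prefix of stack and stream, and let $g_t$ be the number of remaining entries of the stack. Set $\Delta_t:=H(t)-(\ell_t-g_t)\ge0$. A faulty step lowers $\ell-g$ by at most one. A fault-free step raises it by one, except in the third case, after which $\Delta=0$.

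Let $t'\le t$ be the last time with $\Delta_{t'}=0$, and let $e$ be the number of faults in $[t';t-1]$. Then
\[
\Delta_t\le2\theta(t-t')+1-(t-t')+2e=1+2\big(e-\delta(t-t')\big)\le1+2b_{t-1}.
\]
In particular, $\ell_t\ge2\theta t-2-2b_{t-1}$.

Two behaviors that are confusable at $t$ have the same stack. Let $b:=\max\{b_{t-1},b'_{t-1}\}$. They share $\sigma_0,\dots,\sigma_{k-1}$ whenever $t-kN\ge(b+1)/\theta$. Take the largest such $k\in\N$, or $k=0$ if there is none. Then $T:=t-kN\le(b+1)/\theta+N$, so $T$ exceeds $T':=\min\{T,\lfloor b/\theta\rfloor\}$ by at most a constant. Condition \eqref{e:suf} at $T'$ gives
\[
\|A^T\|\psi_a(s)\lesssim\beta^T\gamma_c(s)+\gamma_d(b).
\]
Since $T+(kN-i)^+\ge t-i$, Lemma~\ref{l:quant} yields $|\bar x_t-\bar x'_t|\lesssim E_t+E_t'$. Moreover, \eqref{e:suf} at $T=0$ gives $\gamma_c(s)\ge s$. Lemma~\ref{l:conf}(b) completes the proof.
\end{proof}

\begin{corollary}\label{c:young}
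Let $\delta<1/2$, and suppose that $(\gamma_c,\gamma_d,\beta,\rho)$ is achieved. With all orders of growth taken at infinity, the following hold.
\begin{enumerate}
\item The gain $\gamma_c$ is not $O(s)$.
\item If $\gamma_c=O(\psi_a)$ with $a>0$, then $\gamma_d(\theta T)\ge\exp\big(c'(\lambda/\beta)^{T/a}\big)$ for some $c'>0$ and all large $T$.
\item If $\gamma_c(s)=O(s^{p_c})$ and $\gamma_d(b)=O(\lambda^{p_db/\theta})$ with $p_c>1$ and $p_d>0$, then
\begin{equation}\label{e:holder}
(p_c-1)(p_d-1)\ge\frac{\log(\lambda/\beta)}{\log\lambda}.
\end{equation}
\end{enumerate}
Conversely, let $p_c>1$, let \eqref{e:holder} be strict, and let $(1-2\delta)\log(M-1)>h_\beta$. Then gains of the orders in (3) are achieved with echo and $\rho=0$.
\end{corollary}

For $\beta=1$, condition \eqref{e:holder} reads $1/p_c+1/p_d\le1$.

\begin{proof}
We use $\|A^T\|\ge\lambda^T$ in \eqref{e:nec}. For (1), divide by $s$ and let $s\to\infty$. This would give $\lambda^T\lesssim\beta^T$. For (2), take $\log s=c'(\lambda/\beta)^{T/a}$. For (3), take $s=c'(\lambda/\beta)^{T/(p_c-1)}$. In both cases $c\beta^T\gamma_c(s)\le s\lambda^T/2$ for small $c'$ and large $T$. Hence $\gamma_d(\theta T)\ge s\lambda^T/(2c)-\rho$, and the claims follow.

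For the converse, choose $p\in(1,p_c)$ such that \eqref{e:holder} remains strict with $p$ in place of $p_c$, and choose $a$ as in Theorem~\ref{t:young}(b). Let
\[
\gamma_c(s):=\psi_a(s)(1+s^{p-1}),\qquad s_T:=(\beta^{-T}\|A^T\|)^{1/(p-1)}.
\]
If $T=0$ or $s\ge s_T$, the first term on the right of \eqref{e:suf} suffices. Otherwise the left side is at most $\psi_a(s_T)\|A^T\|=O(\lambda^{p_dT})$. So we can take for $\gamma_d(b)$ a large multiple of $\lambda^{p_db/\theta}-1$.
\end{proof}

\section{A Scalar Example}

Consider $x_{t+1}=2x_t+u_t+w_t$ with $y_t=x_t+v_t$, for which $h=\log2\approx0.693$.

\textbf{Existence.} With two symbols, no fault rate $\delta>0$ can be tolerated. With three symbols, Theorem~\ref{t:cap} provides a pIODS controller for $\delta=0.10$ and excludes one for $\delta=0.11$. With sixteen symbols, $\capa(1/2)\approx0.725$, so a pIODS controller exists exactly when $\delta<1/2$.

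\textbf{The gain without faults.} Let $M=16$ and $\beta=1/2$. By Theorem~\ref{t:gain}, a gain of order $s(1+|\log s|)^a$ is achievable exactly when $a>1/2$.

\textbf{The trade-off.} In addition, let $\delta=1/5$. Then $\theta=3/10$ and $0.6\log15>\log4=h_\beta$. By Corollary~\ref{c:young}, the gains $\gamma_c=O(s^2)$ and $\gamma_d=O(2^{\kappa b})$ are achievable with echo for every $\kappa>10$, and are not achievable for any $\kappa<10$. For $\gamma_c=O(s^3)$ the threshold drops to $20/3$. If we keep one of the nearly linear gains of the previous paragraph, then $\gamma_d$ must be at least doubly exponential.

\begin{thebibliography}{99}

\bibitem{ADL} R. Ahlswede, C. Deppe, and V. Lebedev. Non-binary error correcting codes with noiseless feedback, localized errors, or both. In \emph{Proc. IEEE ISIT}, 2006.

\bibitem{Ber} E. R. Berlekamp. \emph{Block Coding with Noiseless Feedback}. PhD thesis, MIT, 1964.

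\bibitem{Bla} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.

\bibitem{BL} R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control}, 45, 2000.

\bibitem{Cruz} R. L. Cruz. A calculus for network delay, Part I. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem{DPT} C. De Persis and P. Tesi. Input-to-state stabilizing control under denial-of-service. \emph{IEEE Trans. Automat. Control}, 60, 2015.

\bibitem{DJLSZ} B. K. Dey, S. Jaggi, M. Langberg, A. D. Sarwate, and Y. Zhang. Sliding window adversarial channels. arXiv:2504.19773, 2025.

\bibitem{Eli} P. Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory}, 21, 1975.

\bibitem{Hor} M. Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 9, 1963.

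\bibitem{LN} D. Liberzon and D. Ne\v{s}i\'c. Input-to-state stabilization of linear systems with quantized state measurements. \emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem{Mar} N. C. Martins. Finite gain $l_p$ stabilization requires analog control. \emph{Systems Control Lett.}, 55, 2006.

\bibitem{MS} A. S. Matveev and A. V. Savkin. Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels. \emph{Internat. J. Control}, 80, 2007.

\bibitem{NE} G. N. Nair and R. J. Evans. Exponential stabilisability of finite-dimensional linear systems with limited data rates. \emph{Automatica}, 39, 2003.

\bibitem{RT} M. Rungger and P. Tabuada. A notion of robustness for cyber-physical systems. arXiv preprint, 2013; \emph{IEEE Trans. Automat. Control}, 61, 2016.

\bibitem{SFN1} A. Saberi, F. Farokhi, and G. N. Nair. An explicit formula for the zero-error feedback capacity of a class of finite-state additive noise channels. arXiv:2006.00892, 2020.

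\bibitem{SFN2} A. Saberi, F. Farokhi, and G. N. Nair. Zero-error feedback capacity for bounded stabilization and finite-state additive noise channels. \emph{IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem{SM} A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{SL} Y. Sharon and D. Liberzon. Input to state stabilizing controller for systems with coarse quantization. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem{TM} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{ZY} M. Zamani and G. Yang. Input-to-state stabilization of linear systems under data-rate constraints. arXiv:2603.28016, 2026.

\end{thebibliography}

\appendix
\section{The Code and the Quantizer}

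\begin{proof}[Proof of Lemma~\ref{l:code}]
Let $\delta':=\delta/(M-1)$ and $\kappa:=1-\delta-\delta'\in(0,1)$. Since $N-m=3n+1$ is fixed, we can choose $m$ so large that
\begin{equation}\label{e:m}
\delta N<m/2,\qquad m\capa(\delta)>rN+2+\delta(N-m)\log(1/\delta').
\end{equation}
Set $\varepsilon:=\frac12(\frac m{2N}-\delta)$ and $\eta:=(\delta')^m$. The last $j_2:=\lceil j^{2/3}\rceil$ frames form the second part of the block, and the other $j_1:=j-j_2$ frames form the first part.

\emph{The first part.} Let $g(0):=1$, and $g(y):=-1/(M-1)$ for $y\ne0$. Let $S_i$ be the sum of $g$ over the payload symbols received in the first $i$ frames. Let $V\ge0$ be the function with $V(0)=0$ and $V'(S)=\min\{1,S^+/m^2\}$. In frame $i\in[0;j_1-1]$ we use the probability distribution
\[
P_i(y):=\frac{1-V'(S_i)g(y)}{M},\qquad y\in Q .
\]
It avoids the symbol $0$ increasingly as received zeros accumulate.

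All messages start in a \emph{pool}, each with weight one. Before each frame, as long as some member holds more than the share $\eta$ of the weight of the pool, move the first such member to a \emph{list}. Listed messages send the payload $1\cdots1$.

Lay out the remaining members as consecutive intervals in $[0,1)$, with lengths equal to their shares. Partition $[0,1)$ also into half-open intervals of lengths $P_i^{\otimes m}(z)$, $z\in Q^m$. Each member sends the payload $z$ whose interval contains its left endpoint. The payload $z$ thus gets a share of at most $P_i^{\otimes m}(z)+\eta$, and it is not used if $P_i^{\otimes m}(z)=0$.

After the frame, multiply the weight of each member by $1-\delta$ for every position in which its payload agrees with the received one, and by $\delta'$ for every other position. Pool, list and weights depend only on the received payloads.

\emph{The list is short.} The weight of the pool starts at no more than $e^{rjN}$ and never increases. Each removal multiplies it by less than $1-\eta$. A nonempty pool weighs at least $(\delta')^{mj}$. So the list has $O(j)$ members.

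\emph{The second part.} A listed message sends its position in the list as a string of $O(\log j)$ bits, whose length is fixed in advance. Each bit fills the payloads of $j_3$ consecutive frames, where $j_3$ is of order $j^{2/3}/\log j$. It is decoded by majority. All remaining payloads are arbitrary.

\emph{The output.} It is alarm if the payloads received in the first part contain more than $mj_1/2+2\sqrt j$ zeros. Otherwise it is the message at the decoded position, or an arbitrary message if there is none.

\emph{Property (ii).} If only zeros are sent and the output is not alarm, then there are at least $mj_1/2-2\sqrt j$ faults. This is at least $(\delta+\varepsilon)jN$ for large $j$.

\emph{Property (i).} Now every interval of length $L$ in the block contains at most $\delta L+\sqrt j$ faults.

First, the output is not alarm. Let $i\le j_1$ be the last index with $S_i<m^2$. The first $i$ frames contain
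\[
\frac{mi+(M-1)S_i}{M}\le \frac{mi}{2}+m^2
\]
received zeros, and the next frame contains at most $m$. In the later frames of the first part, $V'=1$ and no message sends a zero, so every received zero is a fault. By \eqref{e:m}, there are at most $m(j_1-i)/2+\sqrt j$ of these. The total is at most $mj_1/2+2\sqrt j$ for large $j$.

Second, the message is listed. Suppose that $(y_1,\dots,y_m)$ is received in frame $i$. The weight factors of all payloads $z\in Q^m$ sum to one. Hence the weight of the pool is multiplied by at most
\[
\prod_{l=1}^m\big(\delta'+\kappa P_i(y_l)\big)+\eta
\le2\prod_{l=1}^m\frac{1-\kappa V'(S_i)g(y_l)}{M}
\le2M^{-m}e^{-\kappa V'(S_i)(S_{i+1}-S_i)}.
\]
Here we used $\eta=(\delta')^m$ and $\delta'+\kappa/M=1/M$. The function $V'$ has Lipschitz constant $m^{-2}$, and $|S_{i+1}-S_i|\le m$. Therefore
\[
V'(S_i)(S_{i+1}-S_i)\ge V(S_{i+1})-V(S_i)-\tfrac12 .
\]
Summing over $i$ and using $V\ge0$, we find that the final weight of the pool is at most
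\[
M^{-mj_1}e^{rjN+2j_1}.
\]
The first part contains at most $\delta Nj_1+\sqrt j$ faults. If the message that is sent were still in the pool, its weight alone would be at least
\[
M^{-mj_1}e^{mj_1\capa(\delta)}(\delta')^{\delta(N-m)j_1+\sqrt j}.
\]
By \eqref{e:m} and $j_1/j\to1$, this exceeds the weight of the pool for large $j$, which is impossible.

Finally, the frames of each bit contain at most $\delta Nj_3+\sqrt j$ faults. This is less than $mj_3/2$ for large $j$, so the position is decoded correctly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:quant}]
Let $F:=A^N$ and $K:=\lfloor e^{rN}\rfloor$, and take $[0;K-1]$ as the alphabet. Choose $\lambda'>\lambda$ with $a>\log(\lambda'/\beta)/r$, and let $\Lambda:=(\lambda')^N$. For all large $N\ge n$ we have
\[
\|F\|\le\Lambda/2,\qquad \log(\Lambda/\beta^N)\le a\log(K-2),
\]
and, by Lemma~\ref{l:cover}(a), $F\B$ is covered by balls of radius $\beta^N/2$ with centers $p_1,\dots,p_{K-1}$.

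By observability, the $n$ outputs $\bar y_i$ that precede time $kN$ yield an estimate $z_k$ with
\[
|z_k-\bar x_{kN}|\lesssim\max\{d_i:kN-n\le i<kN\}.
\]
We set $z_0:=0$. Then $\nu_k:=z_{k+1}-Fz_k$ is bounded by a multiple of the largest $d_i$ with $(k-1)N\le i<(k+1)N$.

Number the integers so that $j\in\Z$ gets a number in $[0;2|j|]$. The word $W(j)$ consists of the letter $0$, then the digits of this number in base $K-2$, written with the letters $1,\dots,K-2$, and then the letter $K-1$. Its length $\ell(j)$ is at most $3+\log(1+2|j|)/\log(K-2)$. Hence
\begin{equation}\label{e:word}
2^j(\Lambda/\beta^N)^{\ell(j)}\lesssim2^j(1+2|j|)^a\lesssim\psi_a(2^j).
\end{equation}

The quantizer keeps a center $c_k$, a radius $R_k$ and a pending word. Initially $c_0=0$, $R_0=0$, and the word is empty. At stage $k$ it first tests for an \emph{overflow}, that is, for $|z_k-c_k|>R_k$. In that case it finds $j\in\Z$ with $2^{j-1}<|z_k-c_k|\le2^j$, resets $R_k:=2^j$, and replaces the pending word by $W(j)$. Now $|z_k-c_k|\le R_k$, and one of two rules applies.
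\begin{enumerate}
\item If the pending word is not empty, its first letter is removed and becomes $\sigma_k$. We set $c_{k+1}:=Fc_k$ and $R_{k+1}:=\Lambda R_k$.
\item Otherwise $\sigma_k$ is an index $i\ge1$ with $|F(z_k-c_k)-R_kp_i|\le R_k\beta^N/2$. We set $c_{k+1}:=Fc_k+R_kp_i$ and $R_{k+1}:=\beta^NR_k$.
\end{enumerate}

The letters reveal which rule was used, because $0$ occurs only at the start of a word and the next letter $K-1$ completes the current word. The first rule updates the center without using the radius. When the second rule applies, the last word, if any, is complete, so the letters determine the radius. Thus $c_k$ is a function of $\sigma_0,\dots,\sigma_{k-1}$.

Under both rules, $|z_{k+1}-c_{k+1}|\le R_{k+1}/2+|\nu_k|$ before the next test. An overflow at stage $k+1$ therefore implies $R_{k+1}<2|\nu_k|$. It follows that $|z_{k+1}-c_{k+1}|<2|\nu_k|$, and the new exponent satisfies $2^j<4|\nu_k|$.

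If no overflow has occurred up to stage $k$, then $R_k=0$. Otherwise let the last one occur at stage $k_0$, with exponent $j$. By \eqref{e:word},
\[
R_k\le2^j(\Lambda/\beta^N)^{\ell(j)}\beta^{N(k-k_0)}\lesssim\beta^{N(k-k_0)}\psi_a(4|\nu_{k_0-1}|).
\]
Together with the bounds on $\nu_{k_0-1}$ and on $z_k-\bar x_{kN}$, this gives
\[
|\bar x_{kN}-c_k|\lesssim\max_{i\in[0;kN]}\beta^{kN-i}\psi_a(d_i).
\]
Finally, for $t=kN+T$,
\[
\bar x_t-A^Tc_k=A^T(\bar x_{kN}-c_k)+\sum_{l<T}A^lw_{t-1-l}.
\]
The two behaviors have the same $c_k$. The claim follows from $\sum_{l<T}\|A^l\|\lesssim\|A^T\|$ and $|w_i|\le\psi_a(d_i)$.
\end{proof}

\end{document}
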